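# The Cost of Depth in Multi-time Scale Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-time scale Markov decision process (MMDP) with $M$ levels and $q$ states per level has $q^M$ joint states. We ask how much of this growth is removed by the separation of time scales. In the hierarchies we study, each level runs $T\ge2$ times faster than the one above it, depends on the upper levels through an explicitly tabulated context, and satisfies a one-step ergodicity condition when that context is fixed. The dependence on the context may be arbitrarily strong. For fixed $q$, $T$, ergodicity coefficient and additive error, and for tables of size polynomial in $M$, we approximate the optimal average reward and compute a near-optimal policy in time
$$\exp\big(O(M^{\theta}\log M)\big),\qquad \theta=\frac{\log q}{\log q+\log T}<1 .$$
For $q\ge3$ and a small enough constant error, no smaller exponent is possible under the Exponential Time Hypothesis. Under the same hypothesis, no exponent below 1 is possible if either the separation of time scales or the ergodicity condition is dropped.

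**Keywords:** Markov decision process, multi-time scale, curse of dimensionality, subexponential algorithm

## 1 Introduction

Chang, Fard, Marcus and Shayman [2] introduced MMDPs to model hierarchies in which slow levels set the dynamics and rewards of fast levels, while fast levels have no direct effect on slow transitions. They contrast such "multi-level" structures with "multi-layer" structures, whose components share one clock. Their analysis treats two levels, and they indicate how the model extends to $M$ levels.

The cost of that extension is a separate matter. The value function has one argument for each level, and the fastest level takes $T^{M-1}$ steps during one step of the slowest. Dynamic programming therefore takes time exponential in $M$. Is a deep multi-level hierarchy any easier to control than a multi-layer one, and if so, by how much?

We answer this question for hierarchies given by one table per level, with the ergodicity condition of [2, Assumption 3.1] imposed at every level. For fixed parameters and tables of polynomial size, constant additive accuracy is attainable in time $\exp(O(M^\theta\log M))$, where
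$$\theta=\frac{\log q}{\log(qT)} \tag{1}$$
(Theorem 3.1). Thus $T=2$ already gives subexponential time, $T=q$ gives the exponent $1/2$, and $T=q^3$ gives $1/4$. The scale factor need not exceed the mixing time of a level. The guarantee is relative to the best policy that observes every level.

For $q\ge3$, the exponent (1) is optimal under the Exponential Time Hypothesis (ETH), for a small enough constant error (Theorem 4.1). The hard instances have action and context sets of size polynomial in $M$.

The exponent comes from a balance. From any level, the states more than $k$ levels below have relative importance about $T^{-k}$. A terminal reward handed down the hierarchy can therefore be compressed to $O(q^k)$ bits. We can afford to compress about $T^k$ times, and we can search exhaustively through $q^k$ levels between compressions at a comparable cost. This handles $M\approx(qT)^k$ levels.

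Section 2 sets up the model. Section 3 gives the algorithm and Section 4 the lower bounds. Earlier work is discussed in Section 5, an example is given in Section 6, and Section 7 lists what remains open.

## 2 Deep Multi-time Scale MDP

### 2.1 Model description

The levels are numbered $1,\dots,M$ from slowest to fastest. Time is counted in *ticks*. Put $L_m=T^{M-m}$. The *steps* of level $m$ are the intervals $[iL_m,(i+1)L_m)$, $i=0,1,\dots$.

Level $m$ has its own copy of the state space $X=\{0,\dots,q-1\}$ and a finite action set. Its state $x_m$ and action $a_m$ are constant during each of its steps. It receives a *context* $c_{m-1}$ from a finite set and passes down
$$c_m=f_m(c_{m-1},x_m,a_m),$$
where $c_0$ is fixed. It earns $r_m(c_{m-1},x_m,a_m)\ge0$ per tick, and we normalize so that $\sum_m\max r_m\le1$.

At the end of a step, the next state of level $m$ is drawn from $P_m(\cdot\,|\,c_{m-1},x_m,a_m)$, using fresh randomness. Actions are chosen at the start of steps. A policy may use the whole history, including the current states of all levels. We write $J^*$ for the optimal long-run average reward per tick.

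This is the $M$-level model of [2] with undiscounted rewards, except that the upper levels act through a context. Some such restriction is needed for our question, since an unrestricted table for level $M$ already has exponential size. Dependence on the level immediately above is the case $c_m=(x_m,a_m)$.

The input consists of the tables $f_m,r_m,P_m$, with rational entries. Let $N$ be its length in bits, and let $A\ge2$ bound the number of actions per level.

**Assumption 2.1** *There is $\nu<1$ such that, for every level $m$, every context $c$ and all $x,a,\tilde x,\tilde a$,*
$$\sum_{x'\in X}\big|P_m(x'|c,x,a)-P_m(x'|c,\tilde x,\tilde a)\big|\le2\nu .$$

Different contexts are not compared. For example, every level may copy the state of the level above it exactly.

### 2.2 Optimality equations

Let $V$ be a function of $(x_m,\dots,x_M)$. Let $\Phi_{m,c}V$ be the optimal expected reward of levels $m,\dots,M$ over one step of level $m$, in context $c$, with terminal reward $V$. Write $y=(x_{m+1},\dots,x_M)$. The lower levels do not affect the transition of level $m$, so
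$$(\Phi_{m,c}V)(x,y)=\max_a\Big\{L_mr_m(c,x,a)+\big(\Phi_{m+1,f_m(c,x,a)}^{\,T}W_{x,a}\big)(y)\Big\},\tag{2}$$
where
$$W_{x,a}=\sum_{x'}P_m(x'|c,x,a)\,V(x',\cdot).$$
The superscript $T$ denotes iteration, and $\Phi_{M+1,c}$ is the identity on $\mathbb R$. These operators are nonexpansive in the sup-norm $\|\cdot\|$.

Write $\Phi_1=\Phi_{1,c_0}$. Cutting time into intervals of $H$ top-level steps shows that, for every initial state,
$$\min\Phi_1^H0\le HL_1J^*\le\max\Phi_1^H0 .\tag{3}$$

## 3 Solving Deep MMDPs

In this section $T\ge2$ and Assumption 2.1 holds. Implied constants depend only on $q$ and $T$.

### 3.1 Terminal rewards

Put $\kappa=\lceil6/(1-\nu)\rceil$. Let $\mathcal K_m$ be the set of functions $V$ of $(x_m,\dots,x_M)$ such that
$$|V(x)-V(\tilde x)|\le\kappa L_j\quad\text{whenever $j$ is the first level at which $x$ and $\tilde x$ differ.}$$
Set $\mathcal K_{M+1}=\mathbb R$. Each class is closed under convex combinations, finite maxima and addition of constants. The recursion (2) preserves these classes, even when it is carried out inexactly.

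**Lemma 3.1** *Let $0\le e\le1$. Suppose that each operator $U_{m+1,c}$ maps $\mathcal K_{m+1}$ into itself and is within $eL_m/T$ of $\Phi_{m+1,c}$ on that class. Define $\Psi_{m,c}$ by (2), with $U_{m+1,\cdot}$ in place of $\Phi_{m+1,\cdot}$. Then $\Psi_{m,c}$ maps $\mathcal K_m$ into itself and is within $eL_m$ of $\Phi_{m,c}$ on $\mathcal K_m$.*

**Proof:** Let $V\in\mathcal K_m$. Each $W_{x,a}$ lies in $\mathcal K_{m+1}$, and so do its iterates under $U_{m+1,\cdot}$. Hence $(\Psi_{m,c}V)(x,\cdot)\in\mathcal K_{m+1}$ for each $x$. Since $\Phi_{m+1,\cdot}$ is nonexpansive, the errors of the $T$ iterations add up to at most $eL_m$.

It remains to show that $\Psi_{m,c}V$ has span at most $\kappa L_m$. By Assumption 2.1, the next states from $(x,a)$ and $(\tilde x,\tilde a)$ can be coupled to agree with probability at least $1-\nu$. Thus, for all $y,\tilde y$,
$$W_{x,a}(y)-W_{\tilde x,\tilde a}(\tilde y)\le\nu\kappa L_m+(1-\nu)\kappa L_m/T\le(\kappa-3)L_m .$$
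The reward during the step lies in $[0,L_m]$, so $\Phi_{m,c}V$ has span at most $(\kappa-2)L_m$. Replacing it by $\Psi_{m,c}V$ adds at most $2eL_m$. ∎

Induction with $e=0$ gives $\Phi_1^H0\in\mathcal K_1$. By (3), $J^*$ is then independent of the initial state, and
$$\big\|\Phi_1^H0/(HL_1)-J^*\big\|\le\kappa/H .\tag{4}$$

Fix an integer $k\ge1$ and put $u_m=\kappa L_mT^{-k}$. Define $\Pi_mV$ by setting the arguments at levels $m+k,m+k+1,\dots$ to $0$ and rounding the value down to a multiple of $u_m$.

**Lemma 3.2** *If $V\in\mathcal K_m$, then $\Pi_mV\in\mathcal K_m$ and $\|\Pi_mV-V\|\le2u_m$. The set*
$$\mathcal N_m=\{V\in\Pi_m\mathcal K_m:V(0,\dots,0)=0\}$$
*has $\exp(O(q^k))$ elements and can be listed, in units of $u_m$, in that time.*

**Proof:** Truncation and rounding each cost at most $u_m$. Truncation preserves the constraints. So does rounding, because $\kappa L_j$ is an integer multiple of $u_m$ for $j<m+k$.

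A function in $\mathcal N_m$ is determined by the increments $V(w0\cdots0)-V(w^-0\cdots0)$. Here $w$ ranges over words of length $i\le k$, and $w^-$ is $w$ without its last letter. Such an increment is a multiple of $u_m$ of absolute value at most $T^{k-i+1}u_m$. The number of candidates is therefore at most
$$\prod_{i=1}^k(3T^{k-i+1})^{q^i}=\exp(O(q^k)),$$
and each can be tested directly. ∎

### 3.2 Approximation method

**Theorem 3.1** *Fix $q\ge2$ and $T\ge2$, and let $\theta$ be given by (1). Under Assumption 2.1, for $0<\epsilon\le1$, a deterministic algorithm computes $J^*$ within $\epsilon$ in time*
$$N^{O(1)}\exp\left(O\left(\Big(\frac{M}{(1-\nu)\epsilon}\Big)^{\theta}\log A\right)\right).$$
*It also produces a policy with average reward at least $J^*-\epsilon$, each of whose decisions can be computed within the same bound.*

**Proof:** Let $k$ be the least integer with $(qT)^k\ge16\kappa M/\epsilon$, and put
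$$b=q^k\le q\,(16\kappa M/\epsilon)^\theta .$$
Call a level a *checkpoint* if its index is divisible by $b$. Let $U_{M+1,c}$ be the identity. With $\Psi_{m,c}$ as in Lemma 3.1, define
$$U_{m,c}=\begin{cases}\Pi_m\Psi_{m,c}\Pi_m&\text{if $m$ is a checkpoint,}\\ \Psi_{m,c}&\text{otherwise.}\end{cases}$$

*Error.* Let $e_m$ be $4\kappa T^{-k}$ times the number of checkpoints among $m,\dots,M$. Then $e_m\le4\kappa M/(qT)^k\le\epsilon/4$. By Lemmas 3.1 and 3.2 and induction, $U_{m,c}$ preserves $\mathcal K_m$ and is within $e_mL_m$ of $\Phi_{m,c}$ there.

Take $H=\lceil4\kappa/\epsilon\rceil$ and write $U_1=U_{1,c_0}$. By (4),
$$\big\|U_1^H0/(HL_1)-J^*\big\|\le e_1+\kappa/H\le\epsilon/2 .\tag{5}$$

*Running time.* The operator $U_{m,c}$ commutes with the addition of multiples of $u_m$, because $u_m$ is a multiple of every later mesh. At a checkpoint it is therefore determined by its values on $\mathcal N_m$. We tabulate these for every context, beginning with the lowest checkpoint.

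To compute one entry at checkpoint $m$, expand (2) until the next checkpoint or the bottom is reached. The recursion has depth at most $b$ and branching at most $qAT$. Every function that occurs depends only on levels in $[m,m+b+k)$. One entry thus takes $A^{O(b)}$ operations. So does the final evaluation of $U_1^H0$, since $H=b^{O(1)}$.

Table entries are multiples of the mesh. Between tables we only add, compare and multiply by input probabilities. All bit lengths are therefore polynomial in $N$ and the number of operations. By Lemma 3.2, the total time is $N^{O(1)}A^{O(b)}$.

*Policy.* We define recursively how to play one step of level $m$ with terminal reward $V\in\mathcal K_m$. At a checkpoint, first replace $V$ by $\Pi_mV$. Choose an action $a$ attaining the maximum that defines $\Psi_{m,c}$. Then play the $T$ steps of level $m+1$ with the successive terminal rewards
$$U^{T-1}W_{x,a},\ \dots,\ UW_{x,a},\ W_{x,a},\qquad\text{where } U=U_{m+1,f_m(c,x,a)} .$$
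By induction, the expected reward, including the original terminal reward, is at least $U_{m,c}V-e_mL_m$. Indeed, the lower steps lose at most $e_{m+1}L_m$ in total, and the two projections at a checkpoint lose at most $4u_m$.

Play $H$ top-level steps with terminal rewards $U_1^{H-1}0,\dots,0$, and repeat. By (5), the average reward is at least $J^*-\epsilon/2-e_1\ge J^*-\epsilon$. The terminal rewards needed at a given tick are obtained from the tables by the same recursion, working from the top level down. ∎

## 4 Lower Bounds

ETH asserts that, for some $c>0$, no deterministic algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. For a 3-CNF formula $\varphi$, let $\operatorname{val}(\varphi)$ be the largest fraction of its clauses satisfied by one assignment. The sparsification lemma [6] and the quasi-linear PCP theorem [1, 3] give the following.

**Gap hardness.** *There is a rational constant $\sigma\in(0,1)$ such that, under ETH and for every $\delta>0$, no algorithm distinguishes $\operatorname{val}(\varphi)=1$ from $\operatorname{val}(\varphi)\le1-\sigma$ in time $\exp(O(n^{1-\delta}))$, where $\varphi$ has $n$ clauses.*

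By repeating clauses, adding unused variables and adjusting $\sigma$, we may assume that $\varphi$ has $n=2^\lambda$ clauses and $n$ variables.

### 4.1 The role of the two hypotheses

**Proposition 4.1** *Assume ETH and let $0<\delta<1$. No algorithm approximates $J^*$ within $\sigma/3$ in time $N^{O(1)}\exp(O(M^{1-\delta}))$ for either of the following classes:*

*(a) $T=1$, $q=2$, and Assumption 2.1 holds with $\nu=0$;*

*(b) $T\ge2$ is fixed, $q=3$, the initial state is given, and Assumption 2.1 is dropped.*

**Proof:** The top $\lambda$ levels draw independent fair bits, which select a clause. The context carries its index downward, with a flag recording whether it has been satisfied by the stored truth values. The reward is the final flag.

In (a), each variable has one level whose action is a truth value, and a second level that stores this value for the next tick. The stored assignment is independent of the current clause. In (b), each variable has one level, whose first action moves it from an initial state to one of two absorbing truth values. In both cases $M=O(n)$ and $J^*=\operatorname{val}(\varphi)$. ∎

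We now impose both hypotheses.

**Theorem 4.1** *Assume ETH. Fix $q\ge3$, $T\ge2$ and $0<\delta<\theta$. No algorithm approximates $J^*$ within $\sigma^2/20$ in time $N^{O(1)}\exp(O(M^{\theta-\delta}))$. This holds even for instances that satisfy Assumption 2.1 with $\nu=1/2$ and have $N\le M^{d}$, where $d$ depends only on $q,T,\delta$.*

The proof occupies the rest of this section. The idea is that slow levels choose an assignment, while fast levels draw clauses and receive tickets naming literals. A ticket pays only after it has been carried up to the level that chose its variable.

Contexts travel only downward, so the controller must do the carrying. It reports the states of lower levels in the actions of upper levels, and false reports are penalized. Fair lotteries turn many small tickets into a few large ones on the way up.

### 4.2 The construction

Fix an integer $K\ge2$. Define the constants
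$$\beta=\frac{\log T}{\log q},\qquad R=\lceil2K/\beta\rceil,\qquad\rho=R+3,\qquad\bar v=\rho^{K(2R+2)} .$$
Implied constants may now depend on $q,T,K$, and $n$ is large. Encode each literal by $K$ *pieces*, each consisting of $\lceil K^{-1}\log_q2n\rceil$ symbols of $X$.

A *block* consists of $\ell=\lceil K^{-1}\log_q2n\rceil+O(1)$ consecutive levels. Put $B=T^\ell$, so that $B=\Theta(n^{\beta/K})$ and $B^R\ge n^2$. A *tower* consists of $S=n+\lambda+K$ consecutive blocks, and we put $s^*=n+\lambda+1$. The instance is a stack of $G$ towers, where
$$\eta=B^{-K-4},\qquad\mu=\sigma/2,\qquad G=\lfloor\mu/\eta\rfloor .$$

We describe one tower, ignoring block indices outside $1,\dots,S$. The top level of block $s$ is called *head $s$*. Its steps are called *$s$-steps* and have length $D_s$, so $D_{s+1}=D_s/B$. The *order* of a time is the least $s$ for which an $s$-step starts at that time.

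**Levels.** Block $s$ contains the following levels, from top to bottom. Only the head has more than one action.

1. The *head* moves at each step to one of its other $q-1$ states, uniformly.
2. Next come $\rho$ *coins*, which carry out the lottery described below.
3. The *memory* levels are overwritten at each of their steps. Together they record the state of head $s-1$, a truth value $z_s$ chosen by head $s$, a *slot*, and a fresh random bit called the *die*. A slot is either blank or holds an offset in $\{0,\dots,K-1\}$, a multiplier in $\{1,\dots,\bar v\}$ and one piece.
4. There are $R+K$ *auditors*, one for each head $s'$ with $s-R-K<s'\le s$. The next state of this auditor is the current state of head $s'$.

The die of block $s^*$ equals 1 with probability $B^{-3}$, and all other dice are fair. The dice of blocks $n+1,\dots,n+\lambda$ specify the *current clause*.

**Tickets.** The *home* of a literal is the index of its variable. A *ticket* is a triple $(o,v,\xi)$, consisting of an *origin* $o\le s^*$, a multiplier $v\in\{1,\dots,\bar v\}$, and a literal $\xi$ whose home is less than $o$. Its *value* is $vF_o$, where $F_o=B^3D_o$.

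A list of memory contents *shows* this ticket if, for $i=0,\dots,K-1$, the slot of block $o+i$ holds offset $i$ and piece $i$ of $\xi$, and the last of these slots holds multiplier $v$.

**Actions.** An action of head $s$ consists of:

- the truth value $z_s$;
- a *report* of the memories of blocks $s,\dots,s+R+K-1$;
- $\rho$ *bids* in $\{0,\dots,\bar v\}$;
- for $s=s^*$, the choice of one literal of the current clause.

The action has four effects.

*Collection.* Head $s$ collects every ticket with origin in $[s,s+R]$ that its report shows. There is one exception: it collects none of them if $s\ge2$ and the reported record of head $s-1$ differs from that head's current state. Whether or not the exception applies, if head $s^*$ reports its own die as 1, it collects a *new* ticket $(s^*,1,\xi)$ for the chosen literal $\xi$.

*Cashing.* Collected tickets with home $h\ge s$ are *cashed* and leave the system. The *cash* of the step is the total value of those whose literal is true under the reported $z_h$.

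*Lottery.* The remaining collected tickets are the *entrants*, together with at most one *incoming* ticket from block $s-1$. There are at most $\rho$ entrants, and each is assigned one bid.

For a collected entrant put $o=s$, and for the incoming entrant let $o$ be its origin. An entrant with literal $\xi$, value $w$ and bid $v\ge1$ wins with probability $w/(vF_o)$, and then becomes the ticket $(o,v,\xi)$. Bid 0 gives probability 0. If these numbers sum to more than 1, all are replaced by 0.

Let $p_1,p_2,\dots$ be the resulting probabilities. Coin $i$ is redrawn as 1 with probability $p_i/(1-p_1-\dots-p_{i-1})$, where $0/0=0$. The first coin showing 1 names the current winner, provided its probability is positive. Otherwise there is no winner.

A winner $(o,v,\xi)$ is written to the slot of block $s$ as offset $s-o$, multiplier $v$ and piece $s-o$ of $\xi$. If $s-o<K-1$, it is also the incoming ticket of block $s+1$. With no winner the slot is written blank.

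*Audit.* The auditor of head $s$ in block $j$ raises an *alarm* when its state differs from that of head $s$ and the report of head $s$ differs from the memory of block $j$.

**Reward.** Let $\mathrm{cash}_s(t)$ be the cash of the $s$-step containing tick $t$, and put
$$Z_t=\eta\sum_{\text{towers}}\ \sum_s\frac{\mathrm{cash}_s(t)}{D_s}.$$
The reward, paid at level $M$, is 0 if there is an alarm anywhere. Otherwise it is $\frac12+\frac12\min(1,Z_t)$.

**Size and ergodicity.** It suffices for a context to contain:

- the states and actions of the last $R+K$ heads;
- the incoming ticket and the states read so far in the current block;
- the clause dice read so far in the current tower;
- an alarm flag and the partial sum for $Z_t$, capped at 1.

A report has $O(\log n)$ bits, and the partial sum is a multiple of $\eta B^{-R}$. Hence all tables can be written in time $n^{O(1)}$. The number of levels satisfies
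$$n\le M=GS\ell=O\big(n^{1+\beta+4\beta/K}\log n\big).\tag{6}$$

Two transition rows of a head are at total variation distance at most $1/(q-1)\le1/2$. The transition of every other level depends only on its context. So Assumption 2.1 holds with $\nu=1/2$, and we may choose the initial state freely. We start with blank slots, freshly drawn dice, and every record of a head's state different from that state.

### 4.3 Reports and lotteries

A ticket with origin $o$ collected by head $s$ is *honest* if the report is correct on blocks $s,\dots,o+K-1$ at the time of collection. Otherwise it is *forged*. The *outcome* of the lottery of a step is its winner at the last tick of that step. Let $\mathcal F_t$ be the history up to and including the actions at time $t$.

**Lemma 4.1** *The following hold under every policy.*

*(a) If head $s$ misreports block $j$ at the start $t$ of an $s$-step, an alarm is raised for the one step of its auditor in block $j$ that begins at $t$. There are no other alarms.*

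*(b) Suppose that head $s$ collects an honest ticket of origin $o$ that is not new. Then the time has order $s$, and the ticket comes from a unique ticket, its parent, collected by head $o$ for the $o$-step just ended.*

*(c) A ticket collected at time $t$ has at most one child. Given $\mathcal F_t$, the expected value of the child, counted as 0 if there is none, is at most the value of the ticket.*

*(d) If a ticket collected at time $t$ has a descendant collected at time $t'$ with origin greater than $h$, then no $h$-step starts in $(t,t')$.*

**Proof:** (a) A head changes state at every step. Its auditor therefore disagrees with it exactly during the auditor's first step in each $s$-step. The memory of block $j$ is slower than the auditor and does not change during that step.

(b) For the same reason, at the start of an $s$-step with $s\ge2$, the record of head $s-1$ agrees with its current state exactly when the time has order $s$. For $s=1$ the order is automatically 1.

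At the end of an $o$-step, all the memories of blocks $o,\dots,o+K-1$ are rewritten from the outcomes of the steps then ending. They show a ticket of origin $o$ exactly when one ticket collected by head $o$ has won all $K$ of these lotteries. That ticket is the parent.

(c) By (b), only one head can collect the child. The final coin values of a step are drawn after the head has acted, with probabilities that are fixed throughout the step. They are also drawn before the next head begins its last step. The $K$ lotteries thus occur in sequence. Each either preserves the conditional expected value of the entrant or reduces it to 0.

(d) The indices of the collecting heads do not increase along a line of descent. Before $t'$ the line is therefore held by heads with index greater than $h$. By (b), each of its transfers in $(t,t')$ occurs at a time of order greater than $h$. ∎

The *payout* of a ticket is the value at which it or one of its descendants is cashed, and is 0 if there is none. Backward induction using (c) gives, over any finite horizon,
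$$E[\text{payout}\mid\mathcal F_t]\le\text{value}\tag{7}$$
for every ticket collected at time $t$.

### 4.4 An upper bound on the value

**Lemma 4.2** *For large $n$,*
$$J^*\le\tfrac12+\tfrac\mu2\big(\operatorname{val}(\varphi)+1/B\big).$$

**Proof:** Fix a policy and a horizon of $H$ ticks, where $L_1$ divides $H$. Every cashed ticket lies on a line of descent that begins with an honest new ticket or with a forged ticket.

*Honest new tickets.* Consider such a ticket with home $h$. By Lemma 4.1(d), its line can be cashed only at the end of the $h$-step in which it was issued. The report of $z_h$ at that time is correct, because the cashed ticket is honest. So the line contributes to the cash only if its literal was true under the values $z_1,\dots,z_n$ in force at issue.

These values are constant during each $n$-step. After the first $D_n/B$ ticks of that step, the clause dice and the die of block $s^*$ have all been redrawn. An $s^*$-step from then on issues true honest tickets of expected value at most
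$$B^{-3}F_{s^*}\operatorname{val}(\varphi)=D_{s^*}\operatorname{val}(\varphi).$$
For the earlier $s^*$-steps the bound is $D_{s^*}$. By (7), these lines contribute expected cash at most $GH(\operatorname{val}(\varphi)+1/B)$.

*Forged tickets.* For this part, number the blocks of all towers consecutively. Alarm intervals are steps of levels, so any two are nested or disjoint. Let $I$ be a maximal alarm interval, raised in block $j$. Then $D_j/B<|I|<D_j$. Call a ticket *suspect for $I$* if either

1. it is collected at the start of $I$ by a head $s\le j$ and has origin at least $j-K+1$; or
2. it is collected by a head $s>j$ for that head's last step inside $I$.

The first case involves at most $R+K$ heads. In the second, the bounds on the values decrease geometrically with $s$. The suspects for $I$ thus have total value
$$O(B^{K-1}F_j)=O(B^{K+3}|I|).\tag{8}$$
An alarm is determined when it starts, and any alarm containing it starts no later. Hence whether a ticket is suspect is determined at its collection time.

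Now consider a forged ticket of origin $o$, collected by head $s$ at time $t$. Some block $j'\le o+K-1$ was misreported. The resulting alarm lies in a maximal alarm $I$, raised in a block $j\le j'$.

If $s\le j$, then $t$ is a step boundary of the level that raised $I$. So $I$ starts at $t$, and the ticket is suspect.

If $s>j$, then the $s$-step lies inside $I$. Only heads with index greater than $j$ act strictly inside $I$. The line of the ticket therefore dies inside $I$, or is cashed in a step contained in $I$, or contains a suspect of the second kind. The first two possibilities earn no reward.

Let $\mathcal E$ be the set of alarm ticks. By (7) and (8), the lines of forged tickets contribute expected cash $O(B^{K+3})E|\mathcal E|$ in steps not contained in $\mathcal E$. The expected total reward is therefore at most
$$\frac{H-E|\mathcal E|}2+\frac\eta2\Big(GH\big(\operatorname{val}(\varphi)+1/B\big)+O(B^{K+3})E|\mathcal E|\Big).$$
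Since $\eta B^{K+3}=1/B$, the coefficient of $E|\mathcal E|$ is negative for large $n$. Finally, $G\eta\le\mu$. ∎

### 4.5 A policy for satisfiable formulas

**Lemma 4.3** *If $\varphi$ is satisfiable, then $J^*\ge\frac12+\frac12(\mu-\mu^2)-o(1)$.*

**Proof:** Fix a satisfying assignment and one true literal in each clause. Use these throughout, and report truthfully.

Call an entrant of head $s$ *live* if it was collected by that head, or if it is incoming and the current $s$-step is the last one in its $(s-1)$-step. Bid 0 on entrants that are not live. For a live entrant of value $w$, with $o$ as in the lottery rule, bid

- $\lceil w/F_o\rceil$ if it is the only live entrant;
- $\rho\lceil w/F_o\rceil$ otherwise, in which case we call the lottery *contested*.

If this number exceeds $\bar v$, bid 0 instead and call this an *overflow*. The winning probabilities always sum to at most 1.

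Under this policy, only the outcomes of lotteries affect the live entrants. We may regard each lottery as having an independent random seed, and resolve the lotteries in order of their ending times, from top to bottom in case of ties. Different towers are independent.

There is also a *restart property*. At the start of an $h$-step, heads below block $h$ collect no stored tickets. A ticket of origin at most $h$ is live below block $h$ only in steps that end together with the $h$-step. Therefore the collections below block $h$ during an $h$-step depend only on dice shown in that step and on seeds of lower lotteries already completed within it.

*Step 1: collections are rare.* Condition on all clause dice, and let $j\ge2$. By Lemma 4.1(d), a ticket of origin $j$ stored at the end of a given $j$-step comes from a ticket issued in the enclosing $(j-1)$-step. The expected value issued there is $D_{j-1}$, while the stored ticket has value at least $F_j=B^2D_{j-1}$. Lotteries do not increase expected value, so such a ticket exists with probability at most $B^{-2}$. Hence a given head collects anything at a given step with probability at most $\rho B^{-2}$.

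*Step 2: almost no value is lost.* Keep the conditioning, and condition also on a ticket being issued at time $t$. Let $\mathbb Q$ be the law under which its line wins every lottery that it enters with a positive bid. Winning a lottery of probability $p$ multiplies its value by $1/p$. Consequently
$$E[\text{payout}]=F_{s^*}\,\mathbb Q(\text{the line is cashed}).\tag{9}$$
Under $\mathbb Q$ the line can be lost in two ways.

First, it may be stored with origin $o$ at a time of order less than $o-R$, and so not be collected. By Lemma 4.1(d), $t$ lies in the $(o-1)$-step that ends at that time. Thus, for $R$ consecutive indices $j$, the $j$-step containing $t$ is the last one in its $(j-1)$-step. The fraction of issue times with this property is at most $SB^{-R}=O(1/n)$.

Second, it may overflow. Until the line is lost, the sequence of heads that hold it is determined by $t$. A given head $o$ holds it for at most $B$ consecutive steps, all within one $(o-1)$-step. In the first of these steps $\lceil w/F_o\rceil=1$, because $\bar v\le B$. The multiplier then grows only in contested lotteries, by a factor $\rho$ each time.

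For $o<s^*$, call an $o$-step *busy* if some head in $(o,o+R+K]$ collects a ticket for its last step inside that $o$-step. For $o=s^*$, call the step busy if a new ticket is issued at its start. While head $o$ holds the line, the line can meet a contested lottery only in:

- its first step with that head;
- the last $o$-step of the $(o-1)$-step;
- a busy step, or the step after a busy one.

The line enters at most $K$ lotteries per step as a live entrant. With at most $R$ busy steps, its multiplier is therefore at most $\rho^{K(2R+2)}=\bar v$. So an overflow requires at least $R$ busy steps other than the first.

By the restart property, the events that these later steps are busy are independent. They do not involve any lottery altered by $\mathbb Q$. By Step 1, each has probability $O(B^{-2})$. The $\mathbb Q$-probability of an overflow while head $o$ holds the line is thus at most
$$\binom BR\,O(B^{-2})^R=O(B^{-R}).$$
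Summing over the heads gives $O(1/n)$.

Every literal in use is true, and each tower issues expected value 1 per tick. By (9), the long-run average of $EZ_t$ is at least
$$G\eta\,(1-O(1/n))=\mu-o(1).\tag{10}$$

*Step 3: the cap costs little.* Remove the conditioning and fix a tick $t$. Let $\pi_h$ be the fraction of clauses whose chosen literal has home $h$. A ticket cashed with home $h$ comes from one issued in the $h$-step just ended. Hence $E\,\mathrm{cash}_s(t)\le\sum_{h\ge s}\pi_hD_h$, and
$$EZ_t\le G\eta\sum_h\pi_h\sum_{s\le h}B^{s-h}\le2\mu .$$

Only heads $s\le n$ receive cash. Let $t_s$ be the start of the $s$-step containing $t$, and put $t_0=0$. By the restart property, $\mathrm{cash}_s(t)$ depends only on dice shown in $[t_{s-1},t_s)$ and on seeds of lotteries ending in $(t_{s-1},t_s]$. These intervals are disjoint for different $s$, and they consist of whole steps of the dice in use.

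The summands of $Z_t$ are therefore independent. Each is $O(\eta B^3)=o(1)$, so $EZ_t^2\le4\mu^2+o(1)$. There are no alarms. The inequality $\min(1,Z)\ge Z-Z^2/4$ and (10) now give the lemma. ∎

**Proof of Theorem 4.1:** By Lemmas 4.2 and 4.3, the values of $J^*$ in the two cases of the gap problem are separated by at least
$$\tfrac12(\mu\sigma-\mu^2)-o(1)=\sigma^2/8-o(1).$$
An approximation within $\sigma^2/20$ distinguishes them for large $n$.

Since $1+\beta=1/\theta$, we can choose $K$ so that $(\theta-\delta)(1+\beta+4\beta/K)<1$. By (6), the supposed algorithm would solve the gap problem in time $\exp(O(n^{1-\delta'}))$ for some $\delta'>0$. This contradicts gap hardness. The size bound holds because $N=n^{O(1)}$ and $M\ge n$. ∎

## 5 Related Works

The model and the ergodicity condition are from Chang *et al.* [2], and (2) is the recursive form of their optimality equation. Their error bounds concern two levels. So do the long-cycle analysis of Jacobson, Shimkin and Shwartz [7] and the frozen-state method of Wang and Jiang [14]. We know of no earlier bound that is subexponential in the number of levels under Assumption 2.1 alone, and of no earlier lower bound with an exponent depending on $T$.

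Compactly described planning problems are hard in general. Littman [9] proved EXPTIME-completeness for probabilistic propositional planning. Giménez and Jonsson [4] proved NP-hardness for deterministic planning with dependence along a chain. Proposition 4.1 is an elementary result of the same kind.

The closest algorithmic idea is to solve a subproblem in advance for a grid of exit values, as in Parr [11] and Hauskrecht *et al.* [5]. Marthi, Russell and Andre [10] pass exit value functions from parent to child. A direct grid is exponential in the number of exit states, which is itself exponential in $M$ here. Our additions are the invariant class of Lemma 3.1 and the sparse placement of checkpoints. Compressing at every level would give the exponent $\log q/\log T$, which is below 1 only for $T>q$. The counting in Lemma 3.2 is the classical increment argument of Kolmogorov and Tikhomirov [8].

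Qu and Li [12] find nearly optimal local policies on directed trees under a spatial decay condition. Zhang *et al.* [15] compete with centralized policies, under entropy regularization and a bound on interaction strength. Their proof also uses a class of decaying functions that is preserved by the Bellman operator. Both works rely on weak influence between distant components. Here a slow level may determine the behavior of all the levels below it, and the decay comes from the short time for which a fast state matters.

Replacing many small payments by a rare large one is the idea of Rivest's lottery micropayments [13]. Identity (9) is a standard size-biasing argument.

## 6 Example Problem

Consider a deep version of the staffing problem in [2]. Level $m$ receives a number $c_{m-1}$ of unassigned employees. It observes a backlog $x_m$, commits some employees for its current period, and passes the remainder down. The context is a single integer, so the tables have polynomial size when the workforce is polynomial in $M$.

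Suppose that in each period the backlog is cleared with probability at least $p>0$, whatever the action. Then Assumption 2.1 holds with $\nu=1-p$. The interaction is strong, since the top level can leave every other level without staff. Theorem 3.1 nevertheless applies to the normalized total reward. With three backlog states and scale factor $T=9$, any fixed accuracy is reached in time $\exp(O(M^{1/3}\log M))$.

## 7 Concluding Remarks

Under ETH, neither separation of time scales nor ergodicity of the individual levels lowers the exponent of $M$ on its own. Together they lower it from 1 to $\log q/\log(qT)$, and for $q\ge3$ they lower it no further. These are asymptotic statements, and we make no claim that the algorithm is practical at small depth.

The lower bound leaves two cases open. It uses $q\ge3$ so that an ergodic level can be forced to change state at every step, and so it does not cover $q=2$. It also uses action and context sets that grow polynomially with $M$. When these sets are bounded, Theorem 3.1 gives $N^{O(1)}\exp(O(M^\theta))$ for fixed $\nu$ and $\epsilon$, and we do not know whether that can be improved.
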